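# THE CONDITIONING OF THE GENERAL DISTANCE PROBLEM IN $H_\infty$ SYNTHESIS

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal norm in the general distance problem is insensitive to small $L_\infty$ errors in the data. This paper asks whether the solution can be made insensitive too, if any synthesis rule may be used and a fixed factor $\kappa>1$ of performance may be given up. Consider real-rational data of norm at most one and order at most $n$, with poles at least a fixed distance from the unit circle. For data errors of size $\delta$, the best possible modulus of continuity in the $H_\infty$ norm is shown to be of exact order $\min\{1,\delta\log n\}$. The constants depend on $\kappa$ and the pole distance, but not on the numbers of inputs and outputs.

The lower bound holds already for scalar data. It implies that no such rule is uniformly continuous over all orders, and that the unit balls of $H_\infty$ and of the disc algebra are not absolute uniform retracts. The upper bound is attained by an explicit rule which raises the level $\gamma$ slowly along a random walk in the disc. Its output is rational, but may have higher order than the data.

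## Notation

$L_\infty,\ H_\infty,\ H_2 \triangleq$ the Lebesgue and Hardy spaces of the unit circle ($z$ is the delay).

$\int f \triangleq$ the mean of $f$ on the circle, when no other measure is shown; $\dot f\triangleq df(e^{i\theta})/d\theta$.

$f_+\ (f_-) \triangleq$ the part of $f$ with nonnegative (negative) Fourier indices.

$P_z \triangleq$ the Poisson kernel; $\hat f(z)\triangleq\int P_zf$.

$\mathbf T_G \triangleq$ the Toeplitz operator on $H_2$ with symbol $G$.

$[Q]\triangleq\begin{bmatrix}Q&0\\0&0\end{bmatrix}$, $\quad J\triangleq\begin{bmatrix}I&0\\0&-I\end{bmatrix}$, $\quad\mathbb E\triangleq$ expectation.

$\mathcal F_n\triangleq\{\sum_{|k|\le n}r_kz^k:\ r_k\text{ real scalars}\}$.

$\mathcal R(n,\mu)\triangleq$ the real-rational matrices of a given size with McMillan degree at most $n$ and no pole in $1-\mu<|z|<(1-\mu)^{-1}$. Here $0<\mu\le1$, and poles at $0$ and $\infty$ are counted in the degree.

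A *unit* is an element of $H_\infty$ whose inverse is in $H_\infty$.

## 1. Introduction

The subject of this paper is the General Distance Problem (**GDP**) studied by Chu and Doyle [6]:

$$\gamma_o(R)=\min_{Q\in H_\infty}\big\|R-[Q]\big\|_\infty,\qquad R=\begin{bmatrix}R_{11}&R_{12}\\R_{21}&R_{22}\end{bmatrix}\in L_\infty .$$

The second block row or column may be absent, so the 2-block and best approximation problems are included.

The data $R$ are never known exactly, and they are often replaced on purpose by a reduced model $\tilde R$. It is shown in [6, Section 5] that designing for $\tilde R$ costs at most $2\|R-\tilde R\|_\infty$ in performance. This leaves open whether the two designs resemble each other. The question matters whenever synthesis is repeated on nearby data, as in model reduction, gain scheduling and adaptation.

A *rule* on a set $\mathcal D\subset L_\infty$ is any map $S:\mathcal D\to H_\infty$. It is *$\kappa$-suboptimal* if

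$$\|R-[S(R)]\|_\infty\le\kappa\,\gamma_o(R)\qquad\text{for all }R\in\mathcal D .$$

Its modulus of continuity on the unit ball is

$$\omega_S(\delta)=\sup\big\{\|S(R)-S(\tilde R)\|_\infty:\ R,\tilde R\in\mathcal D,\ \ \|R\|_\infty,\|\tilde R\|_\infty\le1,\ \ \|R-\tilde R\|_\infty\le\delta\big\}.$$

**Theorem 1.1**

For each $\kappa>1$ there are constants $c_\kappa,C_\kappa>0$, independent of the block sizes, such that for all $n\ge2$, $0<\mu\le1$ and $\delta>0$,

$$c_\kappa\min\{1,\ \delta\log n\}\ \le\ \inf_S\omega_S(\delta)\ \le\ C_\kappa\min\{1,\ \delta\log(n/\mu)\}.$$

The infimum is over all $\kappa$-suboptimal rules on $\mathcal R(n,\mu)$.

The two bounds have the same order when $\mu$ is fixed, or is at least a fixed negative power of $n$. Thus an error of size $1/\log n$ can force a change of fixed size in the design, whatever method is used. On the other hand, one rule tolerates all errors much smaller than this.

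Earlier continuity results concern particular solutions. Smith [16] studied the well-posedness of the optimal problem. By a theorem of Merino and of Papadimitrakis [13], the best analytic approximation of continuous scalar functions is discontinuous in the sup norm at every point outside the disc algebra. Positive results in other norms are given in [14, Chapter 7]. Wang and Zames [18] obtained a Lipschitz estimate for the central suboptimal solution, with its change measured in a weaker norm. Boche and Pohl [4] found logarithmic growth in the degree for the sensitivity of polynomial spectral factorization.

For arbitrary rules, the linearization argument of Lindenstrauss [12] and the unboundedness of $f\mapsto f_+$ exclude a Lipschitz constant independent of the order. That argument does not exclude Hölder or weaker estimates. Indeed, even an uncomplemented subspace of a uniformly convex space has a nearest point map which is uniformly continuous on bounded sets [3]. Kalton [10,11] studied uniformly continuous sections and retractions, and constructed a subspace of $L_1$ whose unit ball is not an absolute uniform retract. We know of no earlier result of this kind for $H_\infty$, and of no earlier $\kappa$-suboptimal rule for the **GDP** with a logarithmic Lipschitz constant.

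Section 2 proves the lower bound by a Gaussian reflection argument. Section 3 attaches an indefinite quadratic form to each point of the disc. Section 4 uses these forms to construct the new rule. Section 5 treats rational data and model reduction, and completes the proof of Theorem 1.1. Section 6 gives an example in which the usual central solution is much worse conditioned than the new rule.

## 2. A Lower Bound for All Rules

In this section the data are scalar and $\gamma_o(R)=dist(R,H_\infty)$. The letters $c,C$ denote positive absolute constants.

**Theorem 2.1**

Let $\kappa\ge1$ and $n\ge1$. Every $\kappa$-suboptimal rule $S$ on the unit ball of $\mathcal F_n$ satisfies

$$\omega_S(\delta)\ \ge\ \frac c\kappa\,\min\{\delta\log(n+1),\ e^{-C\kappa}\}.$$

The proof uses random data. Put $N=\sum_{k=1}^n1/k$, so that $N\ge\log(n+1)$, and put $c_k=(kN)^{-1/2}$. Let $g=(g_1,\dots,g_n,g_1',\dots,g_n')$ be a standard real Gaussian vector, and define

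$$a(z)=\sum_{k=1}^nc_kg_kz^k,\qquad b(z)=\sum_{k=1}^nc_kg_k'z^k .$$

On the circle, $\mathbb E|a|^2=\mathbb E|b|^2=1$. We use the BMO norm

$$\|a\|_*^2=\sup_{|z|<1}\int|a-a(z)|^2P_z .$$

**Lemma 2.2**

$\mathbb E\|a\|_*^4\le C$.

**Proof**

Let

$$p(z)=\int|a-a(z)|^2P_z=\int|a|^2P_z-|a(z)|^2 .$$

Then $\mathbb Ep(z)\le1$. Also $p(z)$ is at most the Dirichlet integral of $a$, which equals $\sum kc_k^2g_k^2\le|g|^2/N$. This inequality is clear at $z=0$ and follows elsewhere by conformal invariance. Hence the seminorm $g\mapsto p(z)^{1/2}$ is $N^{-1/2}$-Lipschitz. By Gaussian concentration, it exceeds $1+t$ with probability at most $e^{-Nt^2/2}$.

The function $p$ is a polynomial of degree at most $2n$ in two real variables. By Markov's inequality for polynomials, its gradient on the disc is at most $Cn^2\sup p$. So there is a fixed set of at most $Cn^4$ points on which the maximum of $p$ is at least $\frac12\sup p$. Since $n\le e^N$ and $N\ge1$, for $t\ge3$ we get

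$$\Pr\{\|a\|_*>\sqrt2(1+t)\}\le Cn^4e^{-Nt^2/2}\le Ce^{4-t^2/2}.\qquad\blacksquare$$

The data must be bounded, so we need a cutoff which is nearly analytic. Let $0<\eta\le1/16$. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,0]$ and $0$ on $[4,\infty)$, with $|\vartheta'|,|\vartheta''|\le1$. Put

$$\chi(w)=w\,\vartheta\big(\eta\log(|w|^2/64)\big),\qquad M=8e^{2/\eta}.$$

Then $\chi(w)=w$ for $|w|\le8$, and $|\chi|\le M$. Differentiation gives

$$|\chi_w|\le1+\eta,\qquad|\chi_{\bar w}|,\ |\chi_{ww}|,\ |\chi_{w\bar w}|,\ |\chi_{\bar w\bar w}|\le\eta .\tag{2.1}$$

In particular, $\chi$ is 2-Lipschitz. Let $\sigma$ be the Fejér mean with multipliers $(1-|k|/(n+1))_+$, and define

$$F=a+\eta\bar b,\qquad R_g=\sigma(\chi\circ F).$$

Since $\chi$ commutes with conjugation, $R_g\in\mathcal F_n$. Also $\|R_g\|_\infty\le M$.

**Lemma 2.3**

$\big(\mathbb E\,\gamma_o(R_g)^2\big)^{1/2}\le C_0\eta$ for an absolute constant $C_0\ge1$.

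**Proof**

We use Wolff's argument from the corona theorem [8, Chapter VIII]. Let $d\lambda$ be $\frac2\pi\log\frac1{|z|}$ times area measure on the disc, and put $d=|a'|+|b'|$. The Littlewood–Paley identity and the Carleson measure characterization of BMO [8, Chapter VI] give, for $f\in H_2$,

$$\int|f'|^2d\lambda\le\|f\|_2^2,\qquad\int|f|^2d^{\,2}\,d\lambda\le\beta\|f\|_2^2,\qquad\beta=C(\|a\|_*^2+\|b\|_*^2).$$

Regard $u=\chi\circ F$ as a function on the closed disc. Since $F$ is harmonic, (2.1) and the chain rule give

$$|\bar\partial u|\le2\eta d,\qquad|\partial\bar\partial u|\le\eta d^{\,2}.$$

By duality and factorization, $dist(u,H_\infty)$ is the supremum of $|\int u\varphi|$ over $\varphi=f_1f_2$ with $\varphi(0)=0$ and $\|f_i\|_2\le1$. By dilation we may take the $f_i$ analytic on the closed disc. Green's formula and the Cauchy–Schwarz inequality give

$$\Big|\int u\varphi\Big|=\Big|\int(\varphi\,\partial\bar\partial u+\varphi'\,\bar\partial u)\,d\lambda\Big|\le\eta\beta+4\eta\sqrt\beta .$$

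The operator $\sigma$ is an average of rotations, so it does not increase the distance to $H_\infty$. Now apply Lemma 2.2. $\blacksquare$

**Proof of Theorem 2.1**

Take $\eta=1/(16\kappa C_0)$. The rule $R\mapsto MS(R/M)$ is $\kappa$-suboptimal on the ball of radius $M$ in $\mathcal F_n$. On data at distance at most $1/N$ it changes by at most

$$\omega=M\,\omega_S\big(1/(MN)\big).$$

No measurability of $S$ has been assumed. We therefore round $R_g$ measurably to a finite subset of this ball, with error at most $\min\{1/(4N),1/(16(\kappa+1))\}$. Let $h_g\in H_\infty$ be the output of the rescaled rule at the rounded point. Then

$$\|R_g-h_g\|_\infty\le\kappa\gamma_o(R_g)+\tfrac1{16}.\tag{2.2}$$

Write $\langle f_1,f_2\rangle=\operatorname{Re}\mathbb E\int f_1\bar f_2$. We estimate $\langle h_g,V\rangle$ in two ways, where

$$V=\eta a-\bar b .$$

*(i) Suboptimality gives a lower bound.* On the circle, $|F-\chi\circ F|\le|F|^2/8$ and $\mathbb E|F|^4\le3(1+\eta^2)^2\le4$. Also

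$$\langle F,\sigma a\rangle=1-\frac n{(n+1)N}\ge\frac12 .$$

Hence $\langle R_g,a\rangle=\langle\chi\circ F,\sigma a\rangle\ge\frac14$. By (2.2) and Lemma 2.3, $\langle h_g,a\rangle\ge\frac18$. Since $h_g$ is analytic and $b(0)=0$, we have $\langle h_g,\bar b\rangle=0$. Therefore

$$\langle h_g,V\rangle\ge\eta/8.\tag{2.3}$$

*(ii) Continuity gives an upper bound.* Fix $x=e^{i\theta}$. Then $\operatorname{Re}V(x)=v_1\cdot g$ and $\operatorname{Im}V(x)=v_2\cdot g$, where

$$v_1=(\eta c_k\cos k\theta,\ -c_k\cos k\theta)_k,\qquad v_2=(\eta c_k\sin k\theta,\ c_k\sin k\theta)_k .$$

Both vectors have length at most 2. Adding $v_1$ or $v_2$ to $g$ changes $F(e^{i\phi})$ by

$$\frac{2i\eta}N\sum_{k=1}^n\frac{\cos k\theta\,\sin k\phi}k\qquad\text{or}\qquad\frac{2\eta}N\sum_{k=1}^n\frac{\sin k\theta\,\cos k\phi}k .$$

The partial sums of $\sum k^{-1}\sin kt$ are bounded by 2. Thus both changes are at most $4\eta/N$, uniformly in $\phi$.

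Let $v$ be $v_1$ or $v_2$. It follows that $\|R_{g+tv}-R_g\|_\infty\le|t|/(2N)$. Dividing the segment into steps with $|t|\le1$, and allowing for the rounding, we obtain

$$\|h_{g+tv}-h_g\|_\infty\le(1+|t|)\,\omega\qquad(t\in\mathbb R).$$

If $v\ne0$, the reflection $g^*=g-2(v\cdot g)v/|v|^2$ preserves the law of $g$ and reverses the sign of $v\cdot g$. Hence, for almost every $x$,

$$\big|\mathbb E[h_g(x)\,v\cdot g]\big|=\tfrac12\big|\mathbb E[(h_g(x)-h_{g^*}(x))\,v\cdot g]\big|\le\frac\omega2\,\mathbb E\Big[|v\cdot g|+\frac{2(v\cdot g)^2}{|v|^2}\Big]\le2\omega .$$

The final bound is trivial if $v=0$. Adding the bounds for $v_1$ and $v_2$ and integrating over $x$ gives

$$\langle h_g,V\rangle\le4\omega.\tag{2.4}$$

By (2.3) and (2.4), $\omega_S(1/(MN))\ge\eta/(32M)$. The unit ball of $\mathcal F_n$ is convex, so $\omega_S$ is subadditive. Consequently $\omega_S(\delta)\ge\frac\eta{64}\min\{N\delta,1/M\}$, which is the assertion. $\blacksquare$

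**Corollary 2.4**

(i) For no finite $\kappa$ is there a uniformly continuous $\kappa$-suboptimal rule on the unit ball of $\bigcup_n\mathcal F_n$.

(ii) There is no uniformly continuous retraction of the unit ball of $L_\infty$ onto that of $H_\infty$. The same holds for the continuous functions and the disc algebra. In particular, neither analytic ball is an absolute uniform retract.

**Proof**

For (i), let $n\to\infty$ in Theorem 2.1 with $\delta$ fixed.

For (ii), suppose $r$ is such a retraction. A continuous function has the same distance to the disc algebra as to $H_\infty$. In either case, therefore, uniform continuity gives $\alpha\in(0,1)$ such that

$$\|f\|_\infty\le1,\quad\gamma_o(f)\le\alpha\quad\Longrightarrow\quad\|f-r(f)\|_\infty\le\tfrac12 .$$

Let $\phi$ equal $1$ on $[0,\frac12]$, equal $0$ on $[1,\infty)$, and be linear in between. For $\|R\|_\infty\le1$ put $\phi_j=\phi(2^j\gamma_o(R)/\alpha)$ and

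$$f_0=R,\qquad f_{j+1}=f_j-\phi_j2^{-j}r(2^jf_j),$$

omitting the last term when $\phi_j=0$. If $\phi_j>0$, then all earlier $\phi_i$ equal 1, and $\|f_j\|_\infty\le2^{-j}$ by induction. So the recursion is well defined.

Let $S(R)$ be the sum of the subtracted terms. The $j$th term is uniformly continuous in $R$ and has norm at most $2^{-j}$. Thus $S$ is uniformly continuous. If $j$ is the first index with $\phi_j<1$, then all later $\phi_i$ vanish, and

$$\|R-S(R)\|_\infty\le2^{-j}<2\gamma_o(R)/\alpha .$$

If there is no such index, then $S(R)=R$. Hence $S$ is $(2/\alpha)$-suboptimal, contrary to (i). $\blacksquare$

**Remark**

The obstruction is present in the control problem itself. For $R\in\mathcal F_n$, the plant

$$\begin{bmatrix}z^nR&-z^n\\1&0\end{bmatrix}$$

is stable and has a finite impulse response. Its stabilizing controllers are the stable $K$, and its closed loop is $z^n(R-K)$. The $H_\infty$ distance between two such plants is $\|R-\tilde R\|_\infty$. So Theorem 2.1 applies to every $\kappa$-suboptimal map from these plants to controllers.

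## 3. Local Quadratic Forms

We return to the 4-block problem. Fix $0<\varepsilon\le1$. In Sections 3 and 4, the constants $c,C$ depend only on $\varepsilon$. The material of this section is a quantitative form of the indefinite factorization approach of [1,2].

Let $\gamma>\gamma_o(R)$ and put

$$A=\begin{bmatrix}-I&R_{11}\\0&R_{21}\end{bmatrix},\qquad B=\begin{bmatrix}R_{12}\\R_{22}\end{bmatrix},\qquad\Pi=A^*(I-\gamma^{-2}BB^*)^{-1}A-\gamma^2\begin{bmatrix}0&0\\0&I\end{bmatrix}.$$

The inverse exists because $\|B\|_\infty\le\gamma_o(R)$. Completing the square shows that, for $\xi=(u,w)$,

$$\xi^*\Pi\xi=\max_v\left\{\left|R\begin{bmatrix}w\\v\end{bmatrix}-\begin{bmatrix}u\\0\end{bmatrix}\right|^2-\gamma^2(|w|^2+|v|^2)\right\}.\tag{3.1}$$

Write $T=\mathbf T_\Pi$. For $|z|<1$ let $e_zf=(1-|z|^2)^{1/2}f(z)$, so that $e_ze_z^*=I$. Whenever the inverses exist, define

$$\Theta(z)\xi=(T^{-1}\xi)(z),\qquad G(z',z)=e_{z'}T^{-1}e_z^*,\qquad\Lambda(z)=G(z,z)^{-1}.$$

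In the first formula, $\xi$ is regarded as a constant function. A subscript will indicate the level $\gamma$ when needed. If the second block column of $\Theta$ has blocks $U,W$, then $UW^{-1}$ is the usual *central solution* at level $\gamma$.

Call the pair $(R,\gamma)$ *normalized* if

$$\|R\|_\infty^2+\varepsilon/2\le\gamma^2\le4 .$$

**Lemma 3.1**

For a normalized pair, $T$, $G(z,z)$ and $\Theta(z)$ are invertible, and the following hold.

(i) $\Theta(z)^*\Lambda(z)\Theta(z)=\Theta(0)$ for all $|z|<1$. The lower right block of $\Theta(0)$ is at most $-cI$.

(ii) Suppose $|z'-z|/|1-\bar zz'|=\frac12$. Then $\Theta(0)$, $\Lambda(z)$ and $\Theta(z')\Theta(z)^{-1}$ have norm at most $C$. Between two normalized pairs they change by at most $C(\|R-\tilde R\|_\infty+|\gamma-\tilde\gamma|)$.

**Proof**

The definition gives $\|\Pi\|_\infty\le C$. By (3.1), the diagonal blocks of $\Pi$ satisfy

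$$\Pi_{11}\ge I,\qquad\Pi_{22}\le-\tfrac\varepsilon2I.\tag{3.2}$$

Thus $\operatorname{Re}(JT)\ge\frac\varepsilon2I$, and $\|T^{-1}\|\le2/\varepsilon$. Moreover,

$$\operatorname{Re}(JT^{-1})=T^{-1}\operatorname{Re}(JT)\,T^{-1}\ge cI.$$

Since $e_z$ commutes with $J$, we get $\operatorname{Re}(JG(z,z))\ge cI$. Hence $\Lambda(z)$ exists and has norm at most $C$. Since $\Theta(0)=G(0,0)$, this also proves the second part of (i).

Let $Z$ be multiplication by $z$ on $H_2$, so that $Z^*TZ=T$. Then

$$T^{-1}=ZT^{-1}Z^*+T^{-1}e_0^*\,\Theta(0)^{-1}e_0T^{-1}.$$

To check this, apply both sides to $Tf$, first with $f\in ZH_2$ and then with $f=T^{-1}e_0^*\xi$. These two kinds of $f$ span $H_2$, because $\Theta(0)$ is invertible. Multiplying by $e_{z'}$ and $e_z^*$ gives

$$G(z',z)=k\,\Theta(z')\Theta(0)^{-1}\Theta(z)^*,\qquad k=\frac{(1-|z|^2)^{1/2}(1-|z'|^2)^{1/2}}{1-z'\bar z}.$$

Taking $z'=z$ shows that $\Theta(z)$ is invertible and proves (i). It follows that

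$$\Theta(z')\Theta(z)^{-1}=k^{-1}G(z',z)\Lambda(z),$$

and $|k|^2=\frac34$ in (ii). This gives the norm bounds. All factors and inverses used above are bounded by $C$, so the Lipschitz bounds follow from $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$. $\blacksquare$

**Lemma 3.2**

Let $(R,\gamma)$ be normalized, and let $\xi=(u_0,w_0)$.

(i) If $\gamma\le\gamma'\le2$, then $\xi^*\Lambda_{\gamma'}(z)\xi\le\xi^*\Lambda_\gamma(z)\xi-(\gamma'^2-\gamma^2)|w_0|^2$.

(ii) If $\xi^*\Lambda(z)\xi\le0$, then $|u_0|\le4|w_0|$.

(iii) Suppose $X=\begin{bmatrix}U\\W\end{bmatrix}$, with $W$ square, satisfies $X^*\Lambda(z)X<0$. Then $W$ is invertible, and $y=UW^{-1}$ satisfies $\|y\|\le4$ and $\|\hat R(z)-[y]\|\le\gamma$.

**Proof**

Put $f=(u,w)=T^{-1}e_z^*\Lambda(z)\xi$. Then $e_zf=\xi$, and $Tf$ is orthogonal to the kernel of $e_z$. So every $f_1$ with $e_zf_1=\xi$ satisfies

$$(Tf_1,f_1)=\xi^*\Lambda(z)\xi+\big(T(f_1-f),f_1-f\big).$$

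By (3.2), the last term is nonnegative if $f_1$ and $f$ have the same second component. It is nonpositive if they have the same first component.

For (i), let $(u',w')$ be the corresponding function at level $\gamma'$, and take $f_1=(u,w')$. Using (3.1) and $\|w'\|_2\ge|w_0|$, we get

$$\begin{aligned}\xi^*\Lambda_{\gamma'}(z)\xi&\le(T_{\gamma'}f_1,f_1)\\&\le(T_\gamma f_1,f_1)-(\gamma'^2-\gamma^2)\|w'\|_2^2\\&\le\xi^*\Lambda_\gamma(z)\xi-(\gamma'^2-\gamma^2)|w_0|^2 .\end{aligned}$$

Next let $k_z(x)=(1-|z|^2)^{1/2}/(1-\bar zx)$, so that $|k_z|^2=P_z$. Take $f_1=(u,k_zw_0)$, and use $v=k_zv_0$ in (3.1), with $v_0$ an arbitrary constant vector. Since $\|\varphi\|_2\ge|\int\varphi\bar k_z|$ for every square integrable $\varphi$,

$$\xi^*\Lambda(z)\xi\ge(Tf_1,f_1)\ge\left|\hat R(z)\begin{bmatrix}w_0\\v_0\end{bmatrix}-\begin{bmatrix}u_0\\0\end{bmatrix}\right|^2-\gamma^2(|w_0|^2+|v_0|^2).\tag{3.3}$$

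Setting $v_0=0$ gives (ii). In (iii), a nonzero vector in the kernel of $W$ would be in the kernel of $X$ by (ii), which is impossible. The two norm bounds follow from (ii) and (3.3) with $u_0=yw_0$. $\blacksquare$

General data are reduced to normalized data by the next lemma.

**Lemma 3.3**

Let $h\in H_\infty$ and $\alpha>0$, and put $L=\begin{bmatrix}I&\alpha h\\0&\alpha I\end{bmatrix}$. Replacing $(R,\gamma)$ by $(\alpha(R-[h]),\alpha\gamma)$ preserves the invertibility of $T$, and replaces $\Theta(z)$ by

$$L(z)^{-1}\Theta(z)\big(L(0)^*\big)^{-1}.$$

**Proof**

By (3.1), $\Pi$ becomes $L^*\Pi L$. Since $L$ is a unit, $T$ becomes $\mathbf T_L^*T\mathbf T_L$ with $\mathbf T_L$ invertible. Finally, $(\mathbf T_L^*)^{-1}$ acts on constants as $(L(0)^*)^{-1}$. $\blacksquare$

## 4. A Well-Conditioned Rule

The rule carries a value of $Q$ from the origin toward the circle along a random walk. The level $\gamma$ is raised slightly at each step, and this slack absorbs errors in the data. The final values are then averaged. The use of holomorphic martingales to produce $H_\infty$ functions goes back to Varopoulos [17].

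Given $\varepsilon$ and a tolerance $0<\tau\le\frac12$, the procedure is as follows.

(i) Let $m$ and $\ell$ be the least positive integers with $0.94^m\le\tau^2/10$ and $1/\ell\le\tau^2/10$.

(ii) Set $\gamma_j^2=\gamma_o(R)^2\,(1+\varepsilon+\varepsilon j/m)$ for $j=0,\dots,m$.

(iii) Let $\zeta_1,\dots,\zeta_m$ be independent and uniform on the circle, and set

$$z_0=0,\qquad z_j=\frac{z_{j-1}+\zeta_j/2}{1+\bar z_{j-1}\zeta_j/2}.$$

(iv) With $\Phi_j=\Theta_{\gamma_j}(z_j)\,\Theta_{\gamma_j}(z_{j-1})^{-1}$, set

$$X_0=\Theta_{\gamma_0}(0)\begin{bmatrix}0\\I\end{bmatrix},\qquad X_j=\Phi_jX_{j-1}.$$

Let $y_j=U_jW_j^{-1}$, where $U_j,W_j$ are the blocks of $X_j$. If $\gamma_o(R)=0$, set $y_j=R_{11}(z_j)$ instead.

(v) The output is the polynomial

$$S_0(R)(z)=\sum_{k=0}^{\ell-1}\Big(1-\frac k\ell\Big)\,\mathbb E\big[\bar z_m^{\,k}\,y_m\big]\,z^k .$$

**Theorem 4.1**

The rule $S_0$ is defined on all of $L_\infty$, and

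$$\|S_0(R)-S_0(\tilde R)\|_\infty\le C\log(1/\tau)\,\|R-\tilde R\|_\infty .\tag{4.1}$$

There is a convolution operator $\mathcal A$, independent of $R$, whose kernel is a nonnegative trigonometric polynomial of mean one, such that

$$\|\mathcal AR-[S_0(R)]\|_\infty\le(1+\varepsilon)\gamma_o(R),\tag{4.2}$$

$$\|f-\mathcal Af\|_\infty\le\tau\|\dot f\|_\infty\quad\text{for every Lipschitz }f.\tag{4.3}$$

In particular, $\|R-[S_0(R)]\|_\infty\le(1+\varepsilon)\gamma_o(R)+\tau\|\dot R\|_\infty$ when $R$ is Lipschitz.

The main step is an estimate which holds on every path of the walk. It combines strict invariance of cones with complex analyticity, a combination used for matrix products by Ruelle [15].

**Lemma 4.2**

On every path, the $y_j$ are well defined, and

$$\|\hat R(z_m)-[y_m]\|\le(1+\varepsilon)\gamma_o(R).\tag{4.4}$$

If $\tilde y_m$ is obtained from $\tilde R$ on the same path, then

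$$\|y_m-\tilde y_m\|\le Cm\,\|R-\tilde R\|_\infty .\tag{4.5}$$

**Proof**

By Lemma 3.3, replacing $R$ by $\alpha(R-[h])$ replaces $X_j$ by $\alpha^{-1}L(z_j)^{-1}X_j$. It therefore replaces $y_j$ by $\alpha(y_j-h(z_j))$. Both assertions are invariant when this change is applied to $R$ and $\tilde R$ together.

Suppose $\gamma_o(R)>0$. Choosing $h$ optimal for $R$, we may assume that $\|R\|_\infty=\gamma_o(R)=1$. All pairs $(R,\gamma_j)$ are then normalized. Write $\Lambda_j=\Lambda_{\gamma_j}(z_j)$.

By Lemma 3.1(i),

$$X_0^*\Lambda_0X_0\le-cI.\tag{4.6}$$

If $\xi=(u,w)$ satisfies $\xi^*\Lambda_{j-1}\xi\le0$, then Lemmas 3.1(i) and 3.2(i),(ii) give

$$(\Phi_j\xi)^*\Lambda_j(\Phi_j\xi)=\xi^*\Lambda_{\gamma_j}(z_{j-1})\,\xi\le-\frac\varepsilon m|w|^2\le-\frac\varepsilon{17m}|\xi|^2 .\tag{4.7}$$

Hence $X_j^*\Lambda_jX_j<0$ for all $j$. Lemma 3.2(iii) shows that $y_j$ exists. It also gives (4.4), because $\gamma_m^2=1+2\varepsilon\le(1+\varepsilon)^2$. When $\gamma_o(R)=0$, (4.4) is trivial.

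Now put $\delta=\|R-\tilde R\|_\infty>0$. Since $\gamma_o$ is 1-Lipschitz, (4.4) gives the crude bound

$$\|y_m-\tilde y_m\|\le3\delta+4\gamma_o(R).$$

This proves (4.5) if $\gamma_o(R)=0$. In the normalized case it proves (4.5) whenever $m\delta$ is bounded below by a constant. We may therefore assume that $m\delta$ is smaller than any prescribed constant depending on $\varepsilon$.

The pairs $(\tilde R,\tilde\gamma_j)$ are then normalized too, and $|\gamma_j-\tilde\gamma_j|\le2\delta$. By Lemma 3.1(ii),

$$\|\tilde X_0-X_0\|\le C\delta,\qquad\|\tilde\Phi_j-\Phi_j\|\le C\delta .$$

For complex $t$, define

$$X_0(t)=X_0+t(\tilde X_0-X_0),\qquad X_j(t)=\big(\Phi_j+t(\tilde\Phi_j-\Phi_j)\big)X_{j-1}(t).$$

The matrices $X_0$, $\Phi_j$ and $\Lambda_j$ are bounded by $C$. So the left sides of (4.6) and (4.7) remain strictly negative, for $\xi\ne0$, under any perturbations of $X_0$ and $\Phi_j$ of norm at most $c/m$. By induction, and with a smaller $c$,

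$$X_j(t)^*\Lambda_jX_j(t)<0\qquad\text{for all }j\text{ and all }|t|\le t_0=\frac c{m\delta}.$$

We may assume $t_0>1$. By Lemma 3.2(iii), $y(t)=U_m(t)W_m(t)^{-1}$ is analytic and bounded by 4 on this disc. Its values at $0$ and $1$ are $y_m$ and $\tilde y_m$. The Schwarz lemma gives $\|y_m-\tilde y_m\|\le8/t_0$, which is (4.5). $\blacksquare$

**Proof of Theorem 4.1**

For $x$ on the circle, put

$$Q(x)=\mathbb E\big[P_{z_m}(x)\,y_m\big],\qquad(\mathcal Pf)(x)=\mathbb E\big[P_{z_m}(x)\,\hat f(z_m)\big].$$

Rotating all the $\zeta_j$ rotates all the $z_j$, so the law of $z_m$ is rotation invariant. Thus $\mathbb EP_{z_m}(x)=1$. Likewise, $\mathcal P$ is convolution with a probability density whose $k$th Fourier coefficient is $\mathbb E|z_m|^{2|k|}$. Averaging (4.4) and (4.5) gives

$$\|\mathcal PR-[Q]\|_\infty\le(1+\varepsilon)\gamma_o(R),\qquad\|Q-\tilde Q\|_\infty\le Cm\|R-\tilde R\|_\infty .\tag{4.8}$$

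We claim that $Q\in H_\infty$. Fix $\zeta_1,\dots,\zeta_{j-1}$ and let $\zeta_j$ range over $|\zeta_j|<2$. Then $z_j$ stays in the unit disc. The calculation (4.7) holds for any such $z_j$, so $W_j$ stays invertible. Therefore $(z_j,y_j)$ is analytic in $\zeta_j$, with value $(z_{j-1},y_{j-1})$ at $\zeta_j=0$. This is also true when $\gamma_o(R)=0$. By the mean value property, for $k\ge1$,

$$\int x^kQ=\mathbb E[z_m^ky_m]=\mathbb E[z_{m-1}^ky_{m-1}]=\dots=z_0^ky_0=0 .$$

This proves the claim.

The remaining Fourier coefficients of $Q$ are $\mathbb E[\bar z_m^{\,k}y_m]$. Hence $S_0(R)$ is the Fejér mean of $Q$ with multipliers $(1-|k|/\ell)_+$. Let $\mathcal A$ be $\mathcal P$ followed by this Fejér mean. Since $m\le C\log(1/\tau)$, (4.8) gives (4.1) and (4.2).

It remains to prove (4.3). We have

$$1-|z_j|^2=\frac34\,\frac{1-|z_{j-1}|^2}{|1+\bar z_{j-1}\zeta_j/2|^2}.$$

For $|w|\le\frac12$, Parseval's identity gives

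$$\mathbb E\,|1+w\zeta_j|^{-1}=\sum_{k\ge0}\binom{-1/2}{k}^2|w|^{2k}\le1+\frac14\sum_{k\ge1}4^{-k}=\frac{13}{12}.$$

Since $\frac{\sqrt3}2\cdot\frac{13}{12}<0.94$, it follows that

$$\mathbb E(1-|z_m|^2)\le\mathbb E(1-|z_m|^2)^{1/2}\le0.94^m.$$

Let $\nu$ be the kernel of $\mathcal A$, regarded as a probability measure on $[-\pi,\pi]$. Its first Fourier coefficient is $(1-1/\ell)\,\mathbb E|z_m|^2\ge1-\tau^2/5$. Therefore

$$\int|\theta|\,d\nu\le\frac\pi2\Big(\int|1-e^{i\theta}|^2d\nu\Big)^{1/2}\le\frac\pi2\sqrt{\frac25}\;\tau\le\tau,$$

which proves (4.3). $\blacksquare$

## 5. Rational Data and Model Reduction

For rational data, a linear correction removes the additive term from Theorem 4.1. Two standard facts about $f\in\mathcal R(d,\mu)$ are needed:

$$\|f_-\|_\infty\le2d\;dist(f,H_\infty),\qquad\|\dot f\|_\infty\le\frac{2d}\mu\|f\|_\infty .\tag{5.1}$$

For the first (compare [9]), the Hankel matrix of $f$ has rank at most $d$ and norm at most $dist(f,H_\infty)$. Every coefficient of $f_-$ occurs on its main block diagonal or the next one. So the sum of their norms is at most twice its trace norm.

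The second follows from the rational Bernstein inequality [5], applied to the scalar functions $u^*fv$. That inequality bounds $|\dot f|$ by $\|f\|_\infty$ times the sum of the Poisson kernels at the poles, with exterior poles reflected into the disc. Each kernel is at most $2/\mu$.

**Theorem 5.1**

For $\kappa>1$, $n\ge2$ and $0<\mu\le1$, there is a $\kappa$-suboptimal rule $S$ on $\mathcal R(n,\mu)$, with real-rational values, such that

$$\|S(R)-S(\tilde R)\|_\infty\le C_\kappa\log(n/\mu)\,\|R-\tilde R\|_\infty\qquad\text{for all }R,\tilde R\in\mathcal R(n,\mu).\tag{5.2}$$

The constant depends only on $\kappa$.

**Proof**

Take $\varepsilon=\min\{1,(\kappa-1)/2\}$ and $\tau=\varepsilon\mu/(20n^2)$, and put

$$S(R)=S_0(R)+(I-\mathcal A)(R_{11})_+ .$$

This is $(R_{11})_+$ plus a polynomial, so it is rational and stable. With $R^\circ=R-[(R_{11})_+]$, we have

$$R-[S(R)]=\big(\mathcal AR-[S_0(R)]\big)+(I-\mathcal A)R^\circ .$$

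Each of $dist(R_{11},H_\infty)$, $\|R_{21}\|_\infty$ and $\|B\|_\infty$ is at most $\gamma_o(R)$. By (5.1),

$$\|R^\circ\|_\infty\le(2n+2)\gamma_o(R)\le4n\gamma_o(R).$$

Also $R^\circ\in\mathcal R(2n,\mu)$. Hence (4.3) and (5.1) give

$$\|(I-\mathcal A)R^\circ\|_\infty\le\tau\,\frac{16n^2}\mu\,\gamma_o(R)\le\varepsilon\gamma_o(R).$$

Together with (4.2), this shows that $S$ is $(1+2\varepsilon)$-suboptimal.

Next let $\Delta=R_{11}-\tilde R_{11}\in\mathcal R(2n,\mu)$. By (5.1), $\|\Delta_+\|_\infty\le5n\|\Delta\|_\infty$, and so

$$\|(I-\mathcal A)\Delta_+\|_\infty\le\tau\,\frac{20n^2}\mu\,\|\Delta\|_\infty\le\|\Delta\|_\infty .$$

Together with (4.1), this proves (5.2).

Finally, replace each output $Q(z)$ by the mean of $Q(z)$ and $\overline{Q(\bar z)}$. This makes it real-rational. Since the data are real-rational, both estimates are preserved. $\blacksquare$

**Proof of Theorem 1.1**

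On the unit ball, every $\kappa$-suboptimal rule satisfies $\|S(R)\|_\infty\le1+\kappa$. This and (5.2) give the upper bound.

For the lower bound, place a scalar function from $\mathcal F_{\lfloor n/2\rfloor}$ in the first entry of $R_{11}$, and set all other entries of $R$ to zero. The result belongs to $\mathcal R(n,\mu)$ and has the same $\gamma_o$ as the scalar function. The first entry of $S(R)$ therefore defines a scalar $\kappa$-suboptimal rule. Apply Theorem 2.1, noting that $\lfloor n/2\rfloor+1\ge\sqrt n$. $\blacksquare$

These results have two consequences for model reduction.

(i) Suppose that $R$ and its reduced model $\tilde R$ both lie in $\mathcal R(n,\mu)$. By (5.2), any $L_\infty$ bound on the reduction error also bounds the distance between the two designs, at the cost of a logarithmic factor.

(ii) No $\kappa$-suboptimal rule on all real-rational data admits an order-independent bound of this kind, even a nonlinear one. Theorem 2.1 gives $R_1,R_2$ in the unit ball of $\mathcal F_n$, within $1/\log(n+1)$ of each other, whose designs differ by at least some $c_\kappa>0$. Both are lower-order models of

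$$R=R_1+(z^{n+1}+z^{-n-1})/n,$$

with errors tending to zero. One of the two designs differs from $S(R)$ by at least $c_\kappa/2$.

## 6. Example

Standard synthesis methods return a central solution [7]. We compare the central solution with the new rule on a scalar 2-block problem. For brevity, the data are allowed to be complex and irrational. Constants in this section are absolute.

For small $s>0$, put

$$f_1=\big(1-(1-s)z\big)^{-1/8},\qquad f_2=\left(\frac{1-(1-s^2)z}{1-(1-s)z}\right)^{1/8},\qquad t_i=\frac{f_i-1}{f_i+1},$$

$$\Xi_\psi=\begin{bmatrix}1&t_2\\t_2&1\end{bmatrix}\begin{bmatrix}e^{i\psi}&0\\0&1\end{bmatrix}\begin{bmatrix}1&t_1\\t_1&1\end{bmatrix}\qquad(\psi\text{ real}).$$

Then $\Xi_\psi$ is a unit, and $\Xi_\psi(0)$ is diagonal. For $x=e^{i\theta}$, let $D_\psi(x)$ be the image of the closed unit disc under the Möbius map with matrix $\Xi_\psi(x)$.

In the coordinate $q=(1+y)/(1-y)$, the first and last factors of $\Xi_\psi$ act by multiplication by $f_2$ and $f_1$. With $\phi_i=\arg f_i$, substitution shows that $D_\psi(x)$ is given by

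$$\cos\phi_1\operatorname{Re}(qe^{-i\phi_2})+\sin\phi_1\cos\psi\operatorname{Im}(qe^{-i\phi_2})-\frac{\sin\phi_1\sin\psi}2\left(\frac{|q|^2}{|f_2|}-|f_2|\right)\ge0 .\tag{6.1}$$

For $\psi=0$ this is the disc $|y-i\tan\phi|\le\sec\phi$, where $\phi=\phi_1+\phi_2$ and $|\phi|\le3\pi/16$. For $|\theta|\le\pi$,

$$|\phi_1|\le\frac{C|\theta|}{s+|\theta|},\qquad c\left(\frac{|\theta|}{s+|\theta|}\right)^{1/8}\le|f_2|\le C .$$

So the coefficients in (6.1) differ from those at $\psi=0$ by at most $C|\psi|$. For small $|\psi|$, it follows that $D_\psi(x)$ is a disc whose center $p_\psi$ and radius $\rho_\psi$ differ from those of $D_0(x)$ by at most $C|\psi|$. Define

$$R_\psi=\begin{bmatrix}p_\psi\\(4-\rho_\psi^2)^{1/2}\end{bmatrix}.$$

Then

$$\|R_0\|_\infty=\sqrt3,\qquad\|R_\psi-R_0\|_\infty\le C|\psi|,\qquad\|\dot R_\psi\|_\infty\le Cs^{-3}.$$

The last bound follows by differentiating the coefficients in (6.1). We now solve the problem at the level $\gamma=2$, which stays a fixed distance above the optimum.

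**(A) The central solution**

The form (3.1) is $|u-p_\psi w|^2-\rho_\psi^2|w|^2$. It has the same nonpositive cone as $(\Xi_\psi J\Xi_\psi^*)^{-1}$. Hence $\Pi=|d|^2(\Xi_\psi J\Xi_\psi^*)^{-1}$ for a scalar unit $d$. It follows that $\Theta(z)$ is a scalar multiple of $\Xi_\psi(z)J\Xi_\psi(0)^*$, and the central solution is

$$Q_\psi=\frac{e^{i\psi}t_1+t_2}{1+e^{i\psi}t_1t_2}.$$

With $K=s^{-1/8}$, we have $t_1(1)=-t_2(1)=(K-1)/(K+1)$. Therefore

$$\left|\frac{\partial Q_\psi(1)}{\partial\psi}\right|_{\psi=0}=\frac{K^2-1}{4K}.$$

The Lipschitz constant of the central solution on this family is thus at least $cs^{-1/8}$.

**(B) The rule of Section 4**

Take $\varepsilon=0.1$, and take $\tau$ to be a small constant multiple of $s^3$. Since $1.1\sqrt3<2$, Theorem 4.1 shows that $S_0$ also achieves the level 2 for small $|\psi|$. Its Lipschitz constant is at most $C\log(1/s)$.

## 7. Conclusions

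No choice of algorithm, and no fixed sacrifice of performance, makes $H_\infty$ synthesis uniformly continuous over data of all orders. With a fixed pole margin, however, the unavoidable amplification of data errors is only logarithmic in the order. This rate is achieved for the full 4-block problem, within any fixed factor $\kappa>1$ of the optimum, and independently of the matrix dimensions.

Some matters are not settled here. The output of the rule in Theorem 5.1 has order polynomial in $n/\mu$, and we do not know whether the same conditioning is possible with order $O(n)$. The rule is defined by an expectation, and its computational cost has not been analyzed. We also do not know whether the dependence on $\mu$ in Theorem 1.1 can be removed.
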